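# Wasserstein-based Projections between Log-Concave Distributions in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unsupervised methods for inverse problems try to move rough reconstructions onto the set of true signals using two unpaired collections of samples. Existing guarantees assume exact expectations, restrict the form of the map, or need a number of samples exponential in the dimension $n$. We show that quadratic optimal transport between *any* two log-concave distributions can be solved from unpaired samples, to accuracy $\varepsilon$ per coordinate, with $\exp((\log n/\varepsilon)^C)$ samples and operations. No access to densities, smoothness, or strong convexity is assumed. The learned operator has nearly optimal cost, and its outputs lie close to the set of true signals. It also estimates the Wasserstein distance, and it recovers the optimal map whenever that map is Lipschitz, as a convex projection is. The main tool is a self-correcting Sinkhorn iteration that evaluates learned functions only at typical points.

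## 1. Introduction

Suppose a signal $u^\star\in\mathbb R^n$ is observed through noisy linear measurements, and a classical method such as filtered backprojection returns an estimate $\tilde u$. Let $\mu$ be the distribution of these estimates, $\nu$ the distribution of true signals, and $\mathcal M$ the support of $\nu$. We have samples from $\mu$ and from $\nu$, but no pairing between them.

Heaton, Wu Fung, Lin, Osher, and Yin [17] proposed learning the projection $P_{\mathcal M}$ from such data. Their convergence theorem assumes that $\mathcal M$ is convex and that $(P_{\mathcal M})_\#\mu=\nu$. It also assumes that population losses can be minimized exactly over all nonnegative 1-Lipschitz functions. Under the first two assumptions, $P_{\mathcal M}$ is the gradient of a convex function and therefore solves
$$W_2^2(\mu,\nu)=\min\{\mathbb E|\tilde u-u|^2:\ \tilde u\sim\mu,\ u\sim\nu\}.\tag{1.1}$$
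Problem (1.1) makes sense without those assumptions. It asks for the smallest change to the estimates that gives them the true distribution. The third assumption sets aside the curse of dimensionality, which leaves the following question.

*Can (1.1) be solved from samples at a cost that is not exponential in the dimension?*

For arbitrary distributions it cannot [27].

**Contribution.** We answer the question affirmatively for all log-concave $\mu$ and $\nu$, with quasi-polynomial sample size and running time (Theorem 3.4). This includes uniform distributions on arbitrary convex bodies. If the signal and noise are independent and log-concave, then every linear reconstruction is log-concave, so the forward operator and noise law may be unknown. To our knowledge, the published guarantees for this problem need $e^{\Omega(n)}$ samples.

**Outline.** Section 2 describes the method and Section 3 states the guarantees. Section 4 discusses related works and Section 5 concludes. Proofs are in Appendix A.

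## 2. Projections from Unpaired Samples

### 2.1. Motivation

A function learned from samples is reliable only at typical points. In high dimension, distributions that are close in $W_2$ can have disjoint typical sets. Standard transport solvers pass through iterates with the wrong marginals, so they evaluate learned functions where nothing is known about them.

We instead follow a path of couplings that all have the right marginals, from the independent coupling to a nearly optimal one. The path takes polynomially many steps, so losing even a constant factor of accuracy per step would be fatal. We show that each step can be repaired, because a Sinkhorn update shrinks the *set* on which a potential is wrong.

### 2.2. Background

For a log-concave probability measure $\lambda$, define
$$\lambda_{t,\theta}(dx)=e^{\langle\theta,x\rangle-t|x|^2/2-\Xi(t,\theta)}\lambda(dx),$$
where $\Xi$ normalizes. Let $a(t,\theta)$ and $A(t,\theta)$ be its mean and covariance. The *localization process* is $\theta_t=tu+B_t$, with $u\sim\lambda$ and $B$ an independent Brownian motion [14, 13]. Given its past $\mathcal F_t$, the signal $u$ has law $\lambda_{t,\theta_t}$. Write $a_t=a(t,\theta_t)$ and $A_t=A(t,\theta_t)$.

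For strongly log-concave $\mu',\nu'$ and $\alpha\ge0$, the *entropic coupling* $\pi_\alpha$ maximizes $\alpha\,\mathbb E\langle X,Y\rangle-I(X;Y)$ over couplings, where $I$ is mutual information. Its density with respect to $\mu'\otimes\nu'$ is $e^{\alpha\langle x,y\rangle-\phi_\alpha(x)-\psi_\alpha(y)}$. The potentials can be chosen to satisfy, at every point [23],
$$\phi_\alpha(x)=\log\int e^{\alpha\langle x,y\rangle-\psi_\alpha(y)}\nu'(dy),\qquad \psi_\alpha(y)=\log\int e^{\alpha\langle x,y\rangle-\phi_\alpha(x)}\mu'(dx).\tag{2.1}$$
A *Sinkhorn update* applies one of these formulas to an approximate potential.

### 2.3. Algorithms

Parameter values are given in the proofs.

**Algorithm 1: Training** (run once for $\mu$ and once for $\nu$).

1. Solve the convex program (A.5), and use its solution to discard a small fraction of the samples.
2. On a grid of times $r$, fit $a(r,\cdot)$ by polynomial regression.
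3. Return the resulting simulator of the localization process and estimate of $\Xi$.

**Algorithm 2: Entropic coupling** of $\mu'=e^{-U}$ and $\nu'=e^{-V}$, given samples and estimates $\hat U,\hat V$.

1. Set $h=\beta/J$ and $\hat\psi_0=0$.
2. For $k=1,\dots,J$:
   - *Advance.* Set $\hat\psi_k=\hat\psi_{k-1}$.
   - *Repair.* Apply $D$ nested Sinkhorn updates to a copy of the list $(\hat\psi_0,\dots,\hat\psi_k)$, using $\alpha=jh$ for entry $j$.
   - *Compress.* Replace $\hat\psi_k$ by a polynomial fitted to its repaired version.
3. Given $x$, return the last state of an annealing run to level $J$.

An *annealing run* to level $k$ starts from a sample of $\nu'$. It then runs Metropolis chains for the unnormalized densities
$$\exp\big(jh\langle x,y\rangle-\hat\psi_j(y)-\hat V(y)\big),\qquad j=0,\dots,k.\tag{2.2}$$
The integrals in the Sinkhorn updates are also estimated by annealing runs.

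**Algorithm 3: Deployment**, $\mathrm{WP}(\tilde u)$.

1. Draw $\theta_r=r\tilde u+B_r$ at a small time $t$ and a large time $T$. Set $X=\theta_T/T$.
2. Independently simulate the localization process $\theta'$ of $\nu$ up to time $t$.
3. Let $\mu'$ be the law of $\theta_T/T$ given $\theta_t$, and $\nu'$ the law of $\theta'_T/T$ given $\theta'_t$. Run Algorithm 2 on simulated samples, in coordinates multiplied by $\sqrt t$, to move $X$ to a point $Y$.
4. Return the denoised point $\hat a(TY)$, using the denoiser learned for $\nu$ at time $T$.

## 3. Convergence Analysis

Throughout, $n\ge3$ and $C,c$ are positive universal constants. We count real arithmetic operations, exponentials, logarithms, and Gaussian draws.

**Assumption 3.1.** Both $\mu$ and $\nu$ are log-concave and satisfy $\mathbb E[uu^\top]\preceq I$.

The moment bound only fixes location and scale. The supports may have empty interior. The natural size of $W_2^2$ is then $n$. For example, a cube and a Gaussian, both centered with identity covariance, are at squared distance $cn$.

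The first result is preparatory.

**Proposition 3.2 (Training).** *Let $\lambda$ be as in Assumption 3.1, $0<t<T$, $T\ge1$, and $\zeta\in(0,\frac12)$. Algorithm 1 uses $\exp((T\log(n/\zeta))^C)$ samples and operations. With probability at least $1-\zeta$, it returns the following, each computable within the same bound:*

1. *samplers for $\theta_t$, and for $\theta_T$ given $\theta_t$, with average total variation error at most $\zeta$;*
2. *a randomized function $\hat\Xi$ with $\mathbb E|\hat\Xi(\theta_T)-\Xi(T,\theta_T)|\le\zeta$;*
3. *a map $\hat a$ with $\mathbb E|\hat a(\theta_T)-a_T|^2\le\zeta$ and $|\hat a|\le Cn\log(nT/\zeta)$.*

Call $\hat f$ *$(\eta,\delta)$-accurate* for $f$ under $\lambda$ if $\lambda(|\hat f-f-c'|>\eta)\le\delta$ for some $c'\in\mathbb R$. On the exceptional set, $\hat f$ is arbitrary. The next theorem shows that such estimates suffice for transport.

**Theorem 3.3 (Entropic couplings).** *Let $\beta\ge1$ and let $\Lambda\ge\max(n,\beta,C)$ be an integer. Let $\mu'=e^{-U}$ and $\nu'=e^{-V}$ satisfy $I\preceq\nabla^2U,\nabla^2V\preceq\Lambda I$ and have means of norm at most $\Lambda$. Suppose $\hat U,\hat V$ are $(\Lambda^{-C\beta^2},\Lambda^{-C\beta^2})$-accurate under $\mu',\nu'$, respectively. Then Algorithm 2 uses $\exp((\beta\log\Lambda)^C)$ samples, evaluations, and operations. For $X\sim\mu'$, the joint law of $X$ and the output has expected total variation distance at most $1/\Lambda$ from $\pi_\beta$.*

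Our main result needs neither curvature bounds nor density estimates.

**Theorem 3.4 (Optimal transport from samples).** *Suppose Assumption 3.1 holds and $\varepsilon\in(0,\frac12)$. Training, and each evaluation of the randomized operator $\mathrm{WP}$, take*
$$\exp\big((\log n/\varepsilon)^C\big)$$
*operations, and training uses at most this many samples. With probability at least $1-\varepsilon$ over training, the following holds. For a fresh $\tilde u\sim\mu$ there is a jointly distributed $u\sim\nu$ such that*
$$\mathbb E|\tilde u-u|^2\le W_2^2(\mu,\nu)+\varepsilon n,\qquad \mathbb E|\mathrm{WP}(\tilde u)-u|^2\le\varepsilon n.$$
*Moreover, $\mathbb E\operatorname{dist}(\mathrm{WP}(\tilde u),\mathcal M)^2\le\varepsilon$.*

These expectations are conditional on the training data. The last bound has no factor of $n$.

**Corollary 3.5.** *Under Assumption 3.1:*

1. *$W_2^2(\mu,\nu)$ can be estimated within $\varepsilon n$, with probability at least $1-\varepsilon$, at cost $\exp((\log n/\varepsilon)^C)$.*
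2. *If $\nu=(\nabla\varphi)_\#\mu$ for a convex $\varphi:\mathbb R^n\to\mathbb R$ with $L$-Lipschitz gradient, then the operator of Theorem 3.4 satisfies*
$$\mathbb E|\mathrm{WP}(\tilde u)-\nabla\varphi(\tilde u)|^2\le2(1+L)\varepsilon n.$$

If $(P_{\mathcal M})_\#\mu=\nu$, as in [17], part 2 applies with $\nabla\varphi=P_{\mathcal M}$ and $L=1$. By Caffarelli's theorem [7], it also applies when the estimates contain independent white Gaussian noise and $\nu$ is strongly log-concave.

## 4. Related Works

### 4.1. Learned projections

The method of [17] builds on adversarial regularizers [22]. Milne, Bilocq, and Nachman [25] analyze the first steps of descent along exact Wasserstein-1 potentials. These guarantees concern population problems. Our algorithm is different and uses the quadratic cost.

### 4.2. Statistical optimal transport

With $N$ samples, minimax rates for transport maps of fixed smoothness have the form $N^{-O(1/n)}$ [18]. A recent improved rate under strong log-concavity is $N^{-6/(n+4)}$ [29]. Entropic costs converge at rate $N^{-1/2}$, with constants at least exponential in $n$ [23]. Faster rates are known when the potential belongs to a given small class [12].

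Exact Sinkhorn iterations converge geometrically under curvature assumptions [10], and Hessian bounds for their limits appear in [9]. Diffusion Schrödinger bridges [11] implement these iterations with learned scores, which raises the difficulty described in Section 2.1.

### 4.3. Polynomial approximation and localization

Bizeul and Klartag [4] study polynomial regression under log-concave measures, and Bizeul [3] proves the Gaussian approximation rate in the strongly log-concave case. Gatmiry, Kelner, and Lee [16] learn scores of Gaussian mixtures by piecewise polynomials. We prove the approximation statement we need from the heat-flow identities of Klartag and Putterman [20].

We also borrow the following techniques:

- Appell tensors, as in recent proofs of the Kannan–Lovász–Simonovits conjecture [5];
- Catoni's Gaussian perturbation method [8];
- the Gaussian comparison of Maurey and Eldan–Lehec [15];
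- semidefinite moment bounds [21];
- derivative estimates for the Brownian transport map [24];
- annealed estimation of normalizing constants [26];
- Wang's use of Harnack inequalities to obtain hypercontractive bounds [28].

## 5. Conclusion

Optimal transport between log-concave distributions can be learned from unpaired samples in quasi-polynomial time. The exponents are large, and we make no claim of practical efficiency. The guarantee covers inputs drawn from $\mu$, not arbitrary iterates of an outer solver, and log-concavity is stronger than convexity of the support. We leave open whether polynomial time is possible for fixed $\varepsilon$, and whether the Lipschitz condition in Corollary 3.5 can be dropped for isotropic $\mu$.

## Appendix A. Proofs

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for an $L^q$ norm. The vector $\xi$ is an independent standard Gaussian, and $\mathcal P_m$ is the space of polynomials of degree at most $m$. We use these facts about a log-concave $\lambda$.

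- **(F1)** Its Poincaré constant satisfies $C_P\le\ell\,\|\operatorname{Cov}\lambda\|$, where $\ell=C\log n\ge4$ [19]. For 1-Lipschitz $f$, $\mathbb P(f\ge\mathbb Ef+z)\le3e^{-z/\sqrt{C_P}}$. If $\lambda$ is $1/s$-strongly log-concave, then $C_P\le s$ and this tail is at most $e^{-z^2/(2s)}$ [2].
- **(F2)** (Borell [6].) If a symmetric convex set has measure $q$, the complement of its dilate by $z\ge1$ has measure at most $((1-q)/q)^{(1+z)/2}$. Hence seminorms satisfy $\|\cdot\|_p\le Cp\|\cdot\|_2$.
- **(F3)** (Bourgain; see [4, Prop. 2.3].) $\|P\|_2\le C^m\|P\|_1$ for $P\in\mathcal P_m$.
- **(F4)** For an $\mathcal F_t$-Brownian motion $W$,
$$d\theta_t=a_t\,dt+dW_t,\qquad da_t=A_t\,dW_t,\qquad dA_t=\sum_iH_i\,dW_{t,i}-A_t^2\,dt.$$
Here $H_i$ are the slices of the third central moment of $\lambda_{t,\theta_t}$. Also $A(t,\theta)\preceq I/t$ [14, 20].

### A.1. Polynomial approximation

**Lemma A.1.** *If $\|A_0\|\le R$, then $\mathbb P(\sup_{r\le t}\|A_r-A_0\|\ge R/4)\le2n\,e^{-c/(\ell Rt)}$.*

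*Proof.* The bound is trivial unless $t\le1/(32R)$. Stop when the deviation reaches $R/4$. The drift contributes at most $R/8$.

Let $x$ be a centered sample of the current measure, $e$ a unit vector, and $S=\mathbb E[\langle x,e\rangle x\otimes x]$. By (F1),
$$\sum_i|H_ie|^2=|S|^2=\operatorname{Cov}(\langle x,e\rangle,\langle Sx,x\rangle)\le2\sqrt\ell\,\|A_r\|^{3/2}|S|.$$
Thus $\sum_iH_i^2\preceq32\ell R^3I$. Let $M_r$ be the martingale part of $A_r$. Itô's formula and the inequality $\nabla^2(\operatorname{tr}e^M)(H,H)\le\operatorname{tr}(e^MH^2)$ show that $e^{-16z^2\ell R^3r}\operatorname{tr}e^{zM_r}$ is a supermartingale for all real $z$. Apply the maximal inequality and optimize over $z$. ∎

**Lemma A.2.** *Suppose $C_P(\lambda)\le s$, and set $\mathsf A_j(x)=\nabla_\theta^j\,e^{\langle\theta,x\rangle-\Xi(0,\theta)}|_{\theta=0}$. Then, for smooth $g$ and $f\in L^2$,*
$$\Big\|g-\sum_{j<k}\frac{\langle\mathbb E\nabla^jg,\mathsf A_j\rangle}{j!}\Big\|_2\le s^{k/2}\|\nabla^kg\|_2,\qquad |\mathbb E[f\mathsf A_j]|\le j!\,s^{j/2}\|f\|_2.$$

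*Proof.* We have $\mathbb E\nabla_x^ie^{\langle\theta,x\rangle-\Xi(0,\theta)}=\theta^{\otimes i}$. So for a symmetric tensor $Z$, the mean $\mathbb E\nabla^i\langle Z,\mathsf A_j\rangle$ equals $j!Z$ if $i=j$ and vanishes otherwise. All derivatives of order less than $k$ of the first expression therefore have mean zero. Apply the Poincaré inequality $k$ times. Likewise $\|\langle Z,\mathsf A_j\rangle\|_2\le j!s^{j/2}|Z|$, and the second bound follows by duality. ∎

Let $X\sim\lambda$, $Y=X+\sqrt s\,\xi$, and $f_s(y)=\mathbb E[f(X)\mid Y=y]$. The conditional law $\lambda_{1/s,y/s}$ has $C_P\le s$. Using its tensors $\mathsf A_j$, we obtain
$$s^j\nabla^jf_s(y)=\mathbb E[f\mathsf A_j\mid Y=y],\qquad|\nabla^jf_s|\le j!\,s^{-j/2}\|f\|_\infty.\tag{A.1}$$

**Lemma A.3.** *Let $\|A_0\|\le1$, $R\ge1$, and $\rho\ge\ell$. Suppose $\|A(0,v)\|\le R$ whenever $|v|\le\rho$. Then, for $t\le c(R\rho)^{-8}$,*
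$$\mathbb P(\|A_t\|>4R)\le4\exp\big(-\rho/(3\sqrt\ell\,t)\big).$$

*Proof.* We control one tilt (Step 1), then all tilts at once (Step 2), and finish by concentration (Step 3). Set $\tau=c_1/(\ell R^2\rho^2)$ with $c_1$ small. Then $t\le\tau^2/(800\rho^2)$.

**Step 1.** Let $\lambda'$ be log-concave, $|v|\le\rho$, and $0<\tau'\le\tau$. Mark the objects of $\lambda'$ with primes, and suppose $\|A'(0,zv)\|\le4R$ for $z\in[0,1]$. We claim
$$\mathbb P\big(\|A'(\tau',\theta'_{\tau'}+v)-A'(0,v)\|<R\big)\ge0.9.\tag{A.2}$$
If $\theta'$ were the localization process of $\lambda'_{0,v}$, Lemma A.1 would give probability at least $0.95$. For any set $\mathcal S$, the function $x\mapsto\mathbb P(\tau'x+B_{\tau'}\in\mathcal S)$ is $\sqrt\tau$-Lipschitz. The $z$-derivative of its mean under $\lambda'_{0,zv}$ is its covariance with $\langle v,x\rangle$. By (F1), this has absolute value at most $4R\rho\sqrt{\ell\tau}\le0.05$, which proves (A.2).

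Now fix $\mathcal S=\{\theta:\|A(\tau,\theta)\|\ge3R\}$. Taking $\lambda'=\lambda$ gives $\mathbb P(\theta_\tau+v\in\mathcal S)\le0.1$ for each $|v|\le\rho$.

**Step 2.** For $r\le t$, let $M_y(r)=\mathbb P(\tau u+B_{\tau/2}+y\in\mathcal S\mid\mathcal F_r)$. As a function of $\theta_r$, this martingale has gradient of norm at most $(\tau/2-r)^{-1/2}+\|A_r\|^{1/2}$. That is at most $4/\sqrt\tau$ before the first time $\sigma$ at which $\|A_r\|=2$. Hence $\Delta_y=M_y(t\wedge\sigma)-M_y(0)$ satisfies $\mathbb Ee^{z\Delta_y}\le e^{8z^2t/\tau}$.

Let $\gamma_v=\mathcal N(v,\frac\tau2I)$ and $z=10\rho^2/\tau$. The variational formula for relative entropy gives, for all $|v|\le\rho$ simultaneously,
$$z\int\Delta_y\,\gamma_v(dy)\le\frac{\rho^2}\tau+\log\int e^{z\Delta_y}\gamma_0(dy).$$
By Markov's inequality, the right side is at most $0.3z$ with probability at least $0.9$. Lemma A.1 gives $\mathbb P(\sigma\le t)\le0.1$. So with probability at least $0.8$, we have $\|A_t\|\le2$ and
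$$\mathbb P(\theta_\tau+v\in\mathcal S\mid\mathcal F_t)=\int M_y(t)\,\gamma_v(dy)\le0.4\quad\text{for all }|v|\le\rho.$$
On this event, $\|A(t,\theta_t+v)\|<4R$ for all $|v|\le\rho$. Otherwise take a violating $v$ of least norm and apply (A.2) to $\lambda_{t,\theta_t}$ with $\tau'=\tau-t$. The displayed probability would be at least $0.9$.

**Step 3.** Let $F$ be the distance to the set of $\theta$ with $\|A(t,\theta+v)\|<4R$ for all $|v|\le\rho$. Then $F(\theta_t)$ vanishes with probability at least $0.8$ and has variance at most $t+\ell t^2$. Its mean is therefore at most $\rho/3$. The event $\|A_t\|>4R$ forces $F(tu+\sqrt t\,\xi)\ge\rho$. Concentration in $\xi$ and then in $u$ bounds its probability by $e^{-\rho^2/(18t)}+3e^{-\rho/(3\sqrt\ell\,t)}$. ∎

**Proposition A.4.** *Given $k\in\mathbb N$ and $L,S\ge1$, there are an even $p$ and an $m$, both at most $(kLS\ell)^C$, with the following property. Let $\lambda$ have a log-concave density with $\operatorname{Cov}\lambda\preceq I$. Suppose that, for some $x_0$ and all unit $e$,*
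$$\|\langle X-x_0,e\rangle\|_p\le L\sqrt p.$$
*Then every smooth $g$ with $\|\nabla^jg\|_2\le j!S^j$ for $0\le j\le k$ is within $2^{1-k}$ of $\mathcal P_m$ in $L^1(\lambda)$.*

*Proof.* Assume $x_0=0$. By duality, it suffices to bound $|\mathbb E[fg]|$ for nonzero $f$ with $|f|\le1$ and $f\perp\mathcal P_m$. We bound tilts (Step 1), show that $f_s$ and its derivatives are small (Steps 2 and 3), and expand $g$ locally (Step 4).

Set $\kappa=32k^3S^2$ and $\rho=9\kappa\ell$. Let $p$ be the least even integer above $(48L\rho)^2$.

**Step 1.** Let $Z=\langle X,e\rangle$ and $b=3L\sqrt p$. Then $\mathbb P(|Z|>b)\le e^{-p}$, and (F2) gives $\mathbb P(|Z|>z)\le e^{-pz/(4b)}$ for $z\ge b$. With $\omega=p/(8b)\ge2\rho$, it follows that $\mathbb Ee^{\omega|Z|}\le e^p$.

For $|v|\le\rho$, the density $d\lambda_{0,v}/d\lambda$ has squared $L^2$ norm at most $\mathbb Ee^{2\langle v,X\rangle}\,\mathbb Ee^{-2\langle v,X\rangle}\le e^{2p}$. By Cauchy–Schwarz, $e^{\omega|Z|/2}$ has mean at most $e^{3p/2}$ under $\lambda_{0,v}$. Hence $\|A(0,v)\|\le R:=CL^2p$. Lemma A.3 gives
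$$\mathbb P(\|A_{1/s}\|>4R)\le e^{-\kappa s}\quad\text{for }s\ge s_0:=C(R\rho)^8.\tag{A.3}$$

**Step 2.** Let $e^{-V_s}$ be the density of $Y=X+\sqrt s\,\xi$, and put $\mathcal L=\Delta-\nabla V_s\cdot\nabla$. Then
$$0\preceq\nabla^2V_s(y)=I/s-A(1/s,y/s)/s^2\preceq I/s.$$
Set $N(s)=\mathbb Ef_s(Y)^2\le1$. The identities of [20, §2] are
$$N'=-\mathbb E|\nabla f_s|^2,\qquad N''=\mathbb E(\mathcal Lf_s)^2+\mathbb E\langle\nabla^2V_s\nabla f_s,\nabla f_s\rangle.$$
Their integrations by parts are valid here, since $f_s$ has bounded derivatives and $\nabla V_s$ grows at most linearly.

Cauchy–Schwarz gives $(N')^2\le N\,\mathbb E(\mathcal Lf_s)^2$. So $\mathcal R=-N'/N$ is nonincreasing, that is, $\log N$ is convex. For $s\ge s_0$, we have $\nabla^2V_s\succeq I/(2s)$ outside the event in (A.3). Since $|\nabla f_s|^2\le1/s$, we get
$$\mathcal R'\le-\frac{\mathcal R}{2s}+\frac{e^{-\kappa s}}{2s^2N}.$$

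Take $m=\lceil200\kappa^2\ell s_0\rceil$ and $s_1=e^2\ell m$. Suppose $N(s)>e^{-\kappa s}$ throughout $[s_0,s_1]$. Convexity gives $\mathcal R(s_0)\le\kappa$, and integrating the last display gives $\mathcal R(s)\le2\kappa\sqrt{s_0/s}$. Therefore
$$-\log N(s_1)\le4\kappa\sqrt{s_0s_1}<m.$$

On the other hand, $N(s)=\mathbb E[f(X)G(X)]$ with $G(x)=\mathbb Ef_s(x+\sqrt s\,\xi)$. Bessel's inequality for Hermite polynomials gives $|\nabla^mG|^2\le m!/s^m$. Since $f\perp\mathcal P_m$, Lemma A.2 yields $N(s_1)\le(\ell m/s_1)^{m/2}=e^{-m}$, a contradiction.

Thus $N(s)\le e^{-\kappa s}$ at some $s\ge s_0$. By convexity,
$$N(s)\le e^{-\kappa s}\quad\text{for all }s\le s_0.\tag{A.4}$$

**Step 3.** Fix $s=(2kS)^{-2}$ and let $y_j=s^{j/2}\|\nabla^jf_s\|_2$. Then $y_0\le e^{-4k}$ by (A.4), and $y_j\le j!$ by (A.1). For each entry $F$ of $\nabla^{j-1}f_s$, Bochner's formula gives
$$\|\nabla F\|_2^2\le\|F\|_2\|\mathcal LF\|_2\le\|F\|_2\big(\|\nabla^2F\|_2^2+\|\nabla F\|_2^2/s\big)^{1/2}.$$
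Summing gives $y_j^2\le y_{j-1}(y_j+y_{j+1})$. So the ratio $y_j/y_{j-1}$ drops by at most $1$ when $j$ increases by $1$.

We claim $y_j\le(4k)^j\sqrt{y_0}$ for $j\le k$. This is clear unless $j\ge1$ and $q=(y_j/y_0)^{1/j}>4k$. In that case one of the first $j$ ratios is at least $q$, so the next $j$ ratios are at least $q/2$. Then $(2j)!\ge y_{2j}\ge y_j^2/(2^jy_0)$, which proves the claim.

**Step 4.** Apply Lemma A.2 to $g$ under the law of $X$ given $Y$. Together with (A.1), this gives
$$|\mathbb E[fg]|\le s^{k/2}k!S^k+\sum_{j<k}(S\sqrt s)^jy_j\le2^{-k}+2^ke^{-2k}\le2^{1-k}.\qquad∎$$

**Lemma A.5.** *Let $(x,z)$ be a random pair in which $x$ has a log-concave density. Let $\Gamma\ge1$, and let $\mathsf L(\cdot,z)$ be convex and $\Gamma$-Lipschitz, with $\mathsf L(0,z)\le\Gamma$ and $\mathsf L(v,z)\ge|v|-\Gamma$. Take $N\ge n^{Cm}(\Gamma/\delta)^C$ samples. With probability at least $1-\delta$, every $\delta/2$-minimizer of the empirical risk over $\mathcal P_m$ is a $\delta$-minimizer of $\mathbb E\,\mathsf L(P(x),z)$.*

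*Proof.* A population minimizer has risk at most $\Gamma$ and $L^1$ norm at most $2\Gamma$. Consider the ball $\|P\|_1\le2\Gamma+2$. By (F3), symmetrization, and contraction, the expected uniform deviation of the empirical risk on it is at most $C^m\Gamma^2\sqrt{\dim\mathcal P_m/N}$. So the deviation is at most $\delta/4$ with probability at least $1-\delta$. The risk is at least $\Gamma+2$ on the boundary. By convexity, all empirical $\delta/2$-minimizers lie in the ball, and the claim follows. ∎

In both applications, the density of $x$ on the unit cube is at least $e^{-\mathrm{poly}}$ in the parameters. Polynomials in this ball therefore have coefficients at most $e^{\mathrm{poly}}$, and the ellipsoid method performs the minimization in time polynomial in $N$ and the parameters.

### A.2. Proof of Proposition 3.2

We trim $\lambda$ so that Proposition A.4 applies (Steps 1 and 2), learn the posterior means (Step 3), and integrate them (Step 4). Let $\delta=(\zeta/(nT))^C$ and $R_0=C\sqrt n\log(1/\delta)$, so that $\mathbb P(|u|>R_0)\le\delta$.

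**Step 1.** Let $t_1=c/(\ell\log(1/\delta))$. Put $b(r)=2$ for $r\le t_1$ and $b(r)=1/r$ afterwards, and let $L^2=\int_0^\infty b^2$. Set $\Sigma_r=A_r\mathbf 1\{\|A_r\|\le b(r)\}$.

By Lemma A.1 and (F4), $a_0+\int_0^\infty\Sigma_r\,dW_r$ equals $u$ with probability at least $1-\delta$. Adding $\int(b^2I-\Sigma_r^2)^{1/2}dW'_r$, for an independent Brownian motion $W'$, produces the law of $a_0+L\xi$. The added term has conditional mean zero. By Jensen's inequality, every convex $F\ge0$ satisfies
$$\mathbb E[1-e^{-F(u)}]\le\delta+\mathbb EF(a_0+L\xi).$$

**Step 2.** Take $p,m$ from Proposition A.4 with $k=\lceil\log_2(2/\delta)\rceil$, $S=\sqrt{3T}$, and $10L$ in place of $L$. Let $\mathcal Z$ be the set of symmetric $p$-tensors whose square flattening is positive semidefinite with trace at most $2$. Define
$$F_Z(x)=\langle Z,x^{\otimes p}\rangle/(4L\sqrt p)^p.$$
This function is nonnegative. It is convex because its Hessian in direction $v$ is a positive multiple of $\langle Z,(x^{\otimes(p/2-1)}\otimes v)^{\otimes2}\rangle$. Wick's formula gives $\mathbb E\langle Z,\xi^{\otimes p}\rangle=(p-1)!!\operatorname{tr}Z$. Since $|a_0|\le1$, convexity yields $\mathbb EF_Z(a_0+L\xi)\le\frac14\operatorname{tr}Z$.

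Solve the convex program
$$\min_{Z\in\mathcal Z}\ \mathbb Ee^{-F_Z(u)}+\operatorname{tr}Z\tag{A.5}$$
to accuracy $\eta=\delta(Cp)^{-2p}$. With $N$ samples, symmetrization and contraction bound the expected uniform error of the empirical objective by $C(\mathbb E|u|^{2p}/N)^{1/2}$. So $(np/\delta)^{Cp}$ samples and operations suffice, with failure probability $\delta$.

Comparing the solution with $Z=0$ and using Step 1 gives $\operatorname{tr}Z\le2\delta+\frac14\operatorname{tr}Z$. Hence $\operatorname{tr}Z\le3\delta$ and $\mathbb E[1-e^{-F_Z}]\le2\delta$. Next compare with $Z+\eta e^{\otimes p}$ for a unit vector $e$. Using $e^{-z}\le1-z+z^2/2$ and (F2), we obtain
$$\mathbb E\big[e^{-F_Z(u)}\langle u,e\rangle^p\big]\le3(4L\sqrt p)^p.$$

Keep each new sample with probability $w(u)=e^{-F_Z(u)}\mathbf 1\{|u|\le R_0\}$. Then $\mathbb Ew\ge1-3\delta$. The retained law $\tilde\lambda$ is log-concave, has second moment matrix at most $2I$, and satisfies $\|\langle u,e\rangle\|_p\le10L\sqrt p$.

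**Step 3.** Fix $r\in(0,T]$. For $u\sim\tilde\lambda$, put $x=(\sqrt r\,u+\xi)/S$ and $g(x)=\mathbb E[u\mid x]$. The law of $x$ satisfies the hypotheses of Proposition A.4, and (A.1) gives $|\nabla^jg_i|\le R_0\,j!S^j$. So each coordinate $g_i$ is within $R_0\delta$ of $\mathcal P_m$ in $L^1$.

Let $\chi$ denote clipping to $[-2R_0,2R_0]$, and use the loss $\mathsf L(v,u_i)=\int_0^v\chi-vu_i$. Its conditional excess risk lies between $\frac12(\chi(v)-g_i)^2$ and $3R_0|v-g_i|$. Apply Lemma A.5 in each coordinate and clip the results. This gives $\hat g$ with $\mathbb E_{\tilde\lambda}|\hat g-g|^2\le8nR_0^2\delta$.

Now take $u\sim\lambda$, so that $x$ is a rescaling of $\theta_r$. Split expectations using the weights $w$ and $1-w$. Since $g$ is optimal under $\tilde\lambda$,
$$\mathbb E|\hat g-a_r|^2=\mathbb E\big[|\hat g-u|^2-|a_r-u|^2\big]\le\mathbb E_{\tilde\lambda}|\hat g-g|^2+\mathbb E\big[(1-w)|\hat g-u|^2\big]\le CnR_0^2\sqrt\delta.$$
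Training fails with probability $O(n\delta)$, and $|\hat g|\le2R_0\sqrt n$ always. So the error averaged over training is at most $c\zeta^3/T$.

**Step 4.** Use a grid of mesh $h=c\zeta^3/n$ containing $0,t,T$. Let $\hat a_r$ be the estimate at the latest grid time, taken as zero on the first interval. Since $a_r$ is a martingale with $\mathbb E|a_T|^2\le n$, the quantity
$$\mathcal E=\int_0^T\mathbb E|\hat a_r-a_r|^2dr$$
has mean at most $c\zeta^3+2hn$ over training. With probability at least $1-\zeta$, item 3 holds and $\mathcal E\le\zeta^2/4$.

Simulate (F4) with drift $\hat a_r$. Girsanov's theorem bounds the average relative entropy by $\mathcal E/2$, and Pinsker's inequality gives item 1.

For item 2, Itô's formula gives
$$\Xi(T,\theta_T)=\int_0^T\langle a_r,d\theta_r\rangle-\tfrac12\int_0^T|a_r|^2dr.$$
Replacing $a$ by $\hat a$ changes this by $\int\langle a-\hat a,dW\rangle+\frac12\int|a-\hat a|^2$, whose $L^1$ norm is at most $\sqrt{\mathcal E}+\mathcal E/2\le\zeta$. Given $\theta_T$, the path is a Brownian bridge, which we can draw. ∎

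### A.3. Proof of Theorem 3.3

In this subsection we drop the primes on $\mu',\nu'$. For $0\le\alpha\le\beta$, let $K_\alpha f(x)=\mathbb E_{\pi_\alpha}[f(Y)\mid X=x]$, with adjoint $K_\alpha^*$.

The potentials in (2.1) are convex. So both families of conditional laws of $\pi_\alpha$ are 1-strongly log-concave, and
$$0\preceq\nabla^2\phi_\alpha(x)=\alpha^2\operatorname{Cov}(Y\mid x)\preceq\beta^2I.$$
This bound and the next lemma also hold with the two sides exchanged.

**Lemma A.6.** *Let $\alpha,\alpha'\in[0,\beta]$.*

1. *$\operatorname{Var}_\mu(K_\alpha f)\le\varrho^2\operatorname{Var}_\nu(f)$, where $\varrho^2=\beta^2/(1+\beta^2)$.*
2. *For every measurable set $\mathcal B$ and $\tau>0$,*
$$\mu\{x:\pi_\alpha(\mathcal B\mid x)\ge\tau\}\le\big(\nu(\mathcal B)/\tau^2\big)^{1+1/(2\beta^2)}.$$
3. *For $q\ge2$, the function $\phi_{\alpha'}-\phi_\alpha$ is within $Cq^2\Lambda^4|\alpha'-\alpha|$ of its median in $L^q(\mu)$.*

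*Proof.* For part 1, note that $\nabla K_\alpha f=\alpha\operatorname{Cov}(f(Y),Y\mid x)$. The Poincaré inequality gives
$$\operatorname{Var}(K_\alpha f)\le\beta^2\,\mathbb E\operatorname{Var}(f\mid X)=\beta^2(\operatorname{Var}f-\operatorname{Var}K_\alpha f).$$

For part 2, call the set on the left $\mathcal S$. By Cauchy–Schwarz,
$$\pi_\alpha(\mathcal B\mid x)^2\le\pi_\alpha(\mathcal B\mid x')\,e^{\phi_\alpha(2x-x')+\phi_\alpha(x')-2\phi_\alpha(x)}\le\pi_\alpha(\mathcal B\mid x')\,e^{\beta^2|x-x'|^2}.$$
Hence $\nu(\mathcal B)\ge\tau^2\int F\,d\mu$, where $F=e^{-\beta^2\operatorname{dist}(\cdot,\mathcal S)^2}$. Put $\omega=1/(1+2\beta^2)$. For $x\in\mathcal S$ and any $z$,
$$F((1-\omega)x+\omega z)\ge e^{-\omega(1-\omega)|x-z|^2/2}.$$
Strong convexity of $U$ and the Prékopa–Leindler inequality give $\int F\,d\mu\ge\mu(\mathcal S)^{1-\omega}$, as required.

For part 3, put $F=\phi_{\alpha'}-\phi_\alpha$, $G=\psi_{\alpha'}-\psi_\alpha$, and $h=\alpha'-\alpha$. Jensen's inequality in (2.1) gives
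$$F\le h\,\mathbb E_{\pi_{\alpha'}}[\langle X,Y\rangle\mid X]-K_{\alpha'}G,\qquad -G\le K_\alpha^*F-h\,\mathbb E_{\pi_\alpha}[\langle X,Y\rangle\mid Y].$$
Let $M=K_{\alpha'}K_\alpha^*$, a Markov operator preserving $\mu$, and let $f=(F-\operatorname{med}F)_+$. Then $f\le Mf+w$ for some $w\ge0$ with $\|w\|_q\le Cq\Lambda^2|h|$.

Part 1 and Riesz–Thorin interpolation give $\|M^j-\mathbb E\|_{q\to q}\le0.1$ for some $j\le Cq\beta^2$. Iterating,
$$\|f\|_q\le\mathbb Ef+0.1\|f\|_q+j\|w\|_q.$$
These norms are finite because $F$ grows at most quadratically. Since $f$ vanishes with probability at least $\frac12$, we have $\mathbb Ef\le\|f\|_q/\sqrt2$. Thus $\|f\|_q\le6j\|w\|_q$. Exchange $\alpha$ and $\alpha'$ for the negative part. ∎

*Proof of Theorem 3.3.* We compare adjacent levels (Step 1), analyze one Sinkhorn update (Step 2), and then treat repair (Step 3), compression (Step 4), and sampling (Step 5). Set
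$$J=\Lambda^{20},\qquad\eta=\Lambda^{-6},\qquad\tau=\Lambda^{-200},\qquad\delta=\Lambda^{-3000\beta^2}.$$
Let $D$ be the least even integer above $14\beta^2\log(1/\delta)$. For large $\Lambda$, we have $D\le\Lambda^5$. We assume that $\hat U,\hat V$ are $(\delta^7,\delta^7)$-accurate. A subscript $j$ now stands for $\alpha=jh$, and $\phi_0=\psi_0=0$.

We show by induction that every stored $\hat\psi_k$ is $(\eta/2,\delta/2)$-accurate for $\psi_k$.

**Step 1.** By Lemma A.6(3) with $q=\Lambda^4$, the function $\psi_j$ is $(\eta/2,e^{-\Lambda^4})$-accurate for $\psi_{j+1}$. So after the advance step, every entry of the list is $(\eta,\delta)$-accurate.

Let $\mathcal B_*$ be the union of these $J$ exceptional sets, the exceptional set of $\hat V$, and $\{|y|>\Lambda^3\}$. Its measure is at most $\delta^7+(J+1)e^{-\Lambda^4}$. Define the analogous set on the $x$ side.

**Step 2.** Suppose that, outside a set $\mathcal B\supseteq\mathcal B_*$,
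$$\hat\psi_j=\psi_j+c_j+e_j\quad(j\le k),\qquad\hat V=V+c'+e_V.\tag{A.6}$$
Here $c_j,c'$ are constants and $c_0=e_0=0$. The errors are defined everywhere, with $|e_j|\le2\eta$ and $|e_V|\le\delta^7$. Call $x$ *admissible* if $|x|\le\Lambda^3$ and $\pi_j(\mathcal B\mid x)\le\tau$ for all $j\le k$. Fix such an $x$.

At each level, an annealing run takes $\Lambda^5$ lazy Metropolis steps with proposals $y+\varsigma\xi$, where $\varsigma^2=1/(8\Lambda^2n)$. Compare it with an *ideal run* that uses the right sides of (A.6) everywhere. The two agree until a point of $\mathcal B$ is queried.

Let $p_j$ be the normalized targets of the ideal run. Their densities with respect to $\pi_j(\cdot\mid x)$ are $1+O(\eta)$, so $p_j(\mathcal B)\le C\tau$. By the definition of $\mathcal B_*$, it follows that $1/C\le p_{j+1}/p_j\le C$ outside $\mathcal B$.

The potential of $\pi_j(\cdot\mid x)$ has Hessian between $I$ and $2\Lambda^2I$. For such a target and this proposal, random walk Metropolis has spectral gap at least $c/(\Lambda^2n)$ [1, Theorem 1]. Passing to $p_j$ changes variances and Dirichlet forms by constant factors, so the gap remains of this order.

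Started from $p_{j-1}$ conditioned on $\mathcal B^c$, the chain keeps density at most $C$ with respect to $p_j$. It ends within total variation $\tau$ of $p_j$. The same holds at level $0$, started from $\nu$. By induction, the final state $y_j$ at level $j$ is within $CJ\tau$ of $p_j$. Every intermediate law is at most $Cp_j$, apart from mass $CJ\tau$.

To control proposals, let $p$ be the density of $\pi_j(\cdot\mid x)$. The Hessian bound gives
$$\int\frac{p(y-v)^2}{p(y)}\,dy\le e^{2\Lambda^2|v|^2}\int p(y-2v)\,dy=e^{2\Lambda^2|v|^2}.$$
Average over $v=\varsigma\xi$ and apply Cauchy–Schwarz. Each query then lands in $\mathcal B$ with probability at most $C(\sqrt\tau+J\tau)$.

Perform $\Lambda^{70}$ independent runs. They make at most $\Lambda^{96}$ queries, so all avoid $\mathcal B$ with probability at least $1-C\Lambda^{-4}$. For each $i<j$, average over the runs the ratio of the densities (2.2) at levels $i+1$ and $i$, evaluated at $y_i$. Sum the logarithms of these averages over $i<j$.

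Each normalized ratio is bounded by $C$ outside $\mathcal B$, and its restriction there has mean $1+O(J\tau)$. By Hoeffding's inequality, with probability at least $0.9$ the sum is within $\eta^2$ of the log-ratio of the ideal normalizing constants at levels $j$ and $0$. Up to $2\delta^7$, that log-ratio is
$$\phi_j(x)-c_j+\log K_j(e^{-e_j})(x).$$
Moreover, $|\log K_j(e^{-e_j})+K_je_j|\le2\eta^2$. Let $\hat\phi_j(x)$ be the median of $\Lambda^5$ independent such estimates. With probability at least $1-e^{-c\Lambda^5}$,
$$|\hat\phi_j(x)-\phi_j(x)+c_j+K_je_j(x)|\le4\eta^2.\tag{A.7}$$

Draw the randomness of this update once and reuse it for all $x$, so that $\hat\phi_j$ is a fixed function. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-\Lambda^4}$ the admissible points violating (A.7) have measure at most $e^{-\Lambda^4}$.

**Step 3.** Apply Step 2 alternately on the two sides, $D$ times, with fresh randomness for each update. The new bad set consists of the inadmissible points, the violations of (A.7), and the fixed set from Step 1. On it, define the new error to be $-K_je_j$ (or $-K_j^*e_j$). The errors then evolve linearly at every point, up to $4\eta^2$ per update. They stay below $\eta+4D\eta^2\le2\eta$, so (A.6) persists.

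Let $\delta_i$ be the measure of the bad set after $i$ updates. Initially $\delta_0\le J\delta+2\delta^7\le\sqrt\delta$. As long as $\delta_i\le\sqrt\delta$, Lemma A.6(2) gives
$$\delta_{i+1}\le(J+1)\tau^{-3}\delta_i^{1+1/(2\beta^2)}+2\delta^7\le\tfrac12\delta_i+2\delta^7.\tag{A.8}$$
Hence $\delta_D\le5\delta^7$.

The final error at level $k$ is within $4D\eta^2\le\eta/20$ of $(K_k^*K_k)^{D/2}e_k$, where $e_k$ is the initial error. By Lemma A.6(1), this function differs from its mean by more than $\eta/20$ with probability at most $400\varrho^{2D}\le400\delta^7$. The repaired function $\tilde\psi_k$ is therefore $(\eta/10,\delta^6)$-accurate.

**Step 4.** We have $\nabla\psi_k(y)=kh\,\mathbb E[X\mid y]$. So $\|\nabla\psi_k\|_2$ and $\|\psi_k-\mathbb E\psi_k\|_2$ are at most $2\Lambda^2$. Lemma A.2, applied to the centered coordinates of $X$ given $y$, gives
$$|\nabla^j\psi_k|\le\sqrt n\,(j-1)!\,\beta^j\qquad(j\ge2).$$
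Since $\nu$ is 1-strongly log-concave, Proposition A.4 applies with $L=C$ and $S=\beta$. It puts $\psi_k$ within $\delta^2$ of $\mathcal P_m$ in $L^1(\nu)$, with $m\le(\beta\log\Lambda)^C$.

Draw $y_*\sim\nu$ and let $g=\psi_k-\psi_k(y_*)$. With probability at least $1-2\delta$, the point $y_*$ is not exceptional for $\tilde\psi_k$ and $\|g\|_2\le1/\delta$. Label each fresh $y\sim\nu$ by $z(y)=\tilde\psi_k(y)-\tilde\psi_k(y_*)$, clipped to $[-\delta^{-4},\delta^{-4}]$. Use the loss
$$\mathsf L(v,z)=(|v-z|-\eta/5)_+.$$
The risk of $g$ is at most $\mathbb E(|g|-\delta^{-4})_++2\delta^{-4}\delta^6\le3\delta^2$. Lemma A.5, at accuracy $\delta^2$, returns a polynomial $P$ with risk at most $5\delta^2$.

By Markov's inequality, $|P-z|\le3\eta/10$ outside measure $50\delta^2/\eta$. Also $|z-g|\le\eta/5$ outside measure $2\delta^6$. So $\hat\psi_k=P$ is $(\eta/2,\delta/2)$-accurate, closing the induction.

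**Step 5.** The total failure probability of the construction is $O(J\delta)$. Apply Step 2 to the stored polynomials. By (A.8), $X$ is admissible except with probability at most $\sqrt\delta$. For admissible $x$, the output of one run is within $O(\eta+\Lambda^{-4})$ of $\pi_J(\cdot\mid x)$. This proves the error bound.

One evaluation after an update needs $\Lambda^C$ evaluations before it. A repaired label therefore costs $\Lambda^{CD}=\exp(C\beta^4\log^2\Lambda)$ evaluations of $\hat U$, $\hat V$, and the stored polynomials. Only polynomials are stored, so this cost does not compound over $k$. Each regression needs $n^{Cm}\delta^{-C}$ labels. ∎

### A.4. Proofs of Theorem 3.4 and Corollary 3.5

We first check that conditioning on $\theta_t$ moves a distribution very little.

**Lemma A.7.** *Suppose $\operatorname{Cov}\lambda\preceq I$ and $t\le1\le T$. Then*
$$\mathbb E\,W_2^2\big(\operatorname{Law}(\theta_T/T\mid\theta_t),\operatorname{Law}(\theta_T/T)\big)\le C\ell^4tn.$$

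*Proof.* First suppose $\lambda$ has compact support, so that (F4) has a smooth Lipschitz drift. Let $\bar\theta$ solve the same equation after resampling the increments of $W$ on $[0,t]$. Then $\bar\theta_T$ has the law of $\theta_T$ and is independent of $\theta_t$.

Let $\sigma$ be the smaller of $1$ and the first time $\|A_r\|=2$. By Gronwall's inequality and $\|A_r\|\le1/r$, the Malliavin derivative of $\theta_T$ at any time has operator norm at most
$$\exp\int_0^T\|A_r\|\,dr\le e^2T/\sigma.$$
The Gaussian Poincaré inequality for the resampled increments gives
$$\mathbb E|\theta_T-\bar\theta_T|^2\le2e^4T^2tn\,\mathbb E\sigma^{-2}.$$
Lemma A.1 gives $\mathbb E\sigma^{-2}\le C\ell^4$. For general $\lambda$, restrict to growing balls and take a weak limit of the triples $(\theta_t,\theta_T,\bar\theta_T)$. ∎

*Proof of Theorem 3.4.* We analyze an exact version of Algorithm 3 (Steps 1 and 2) and compare it with the implementation (Step 3). Choose
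$$T=C/\varepsilon^2,\qquad t=c\varepsilon^2/\ell^4,\qquad\beta=t^{-6},\qquad\Lambda=\lceil(n/\varepsilon)^{C'}\rceil,$$
with $C'$ a sufficiently large universal constant.

**Step 1.** The density of $\mu'$ is proportional to
$$\exp\Big(\Xi(T,Tx)-\frac{|Tx-\theta_t|^2}{2(T-t)}\Big).\tag{A.9}$$
Since $0\preceq A(T,\cdot)\preceq I/T$, its potential has Hessian between $tI$ and $2TI$. The same holds for $\nu'$. After scaling by $\sqrt t$, both satisfy the Hessian bounds of Theorem 3.3. Their means have norm at most $\Lambda$ except with probability $4n/\Lambda^2$.

In the exact version, $(X,Y)$ has the entropic coupling in these scaled coordinates, conditionally on $(\theta_t,\theta'_t)$. Thus $TY$ has the law of $\theta'_T$. Draw $u\sim\nu_{T,TY}$. Then $u\sim\nu$, and
$$\mathbb E|u-Y|^2=\mathbb E|\tilde u-X|^2=n/T.$$
The mean $\bar u$ of $\nu_{T,TY}$ lies in the convex set $\mathcal M$ and satisfies $\mathbb E|\bar u-u|^2\le n/T$.

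**Step 2.** In scaled coordinates, let $(X_0,Y_0)$ be an optimal coupling of $\mu'$ and $\nu'$. Replace $X_0$ by a sample $X_1$ from its posterior given $X_0+\sigma\xi$. This preserves both marginals, and
$$I(X_1;Y_0)\le\frac n{2\sigma^2},\qquad|\mathbb E\langle X_0-X_1,Y_0\rangle|\le\sqrt2\,\sigma n.$$
Take $\sigma=\beta^{-1/3}$. By optimality of $\pi_\beta$, its quadratic cost exceeds the minimum by at most $4n\beta^{-1/3}$. In the original coordinates, this excess is at most $4tn$.

Convolving both measures with the same Gaussian does not increase $W_2$. Lemma A.7 and the triangle inequality therefore give
$$\|\tilde u-u\|_2\le W_2(\mu,\nu)+\big(2T^{-1/2}+C\ell^2\sqrt t\,\big)\sqrt n\le W_2(\mu,\nu)+\varepsilon\sqrt n/10.$$
Since $W_2(\mu,\nu)\le2\sqrt n$, the cost bound follows.

**Step 3.** Let $Q=\exp((\beta\log\Lambda)^C)$ bound both the number of samples used in Theorem 3.3 and the reciprocal of its required accuracy. Crucially, $Q$ does not depend on the accuracy of Algorithm 1. Apply Proposition 3.2 to both distributions with $\zeta=1/(\Lambda Q^2)$, and condition on its success.

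Replacing all exact samples by simulated ones costs $O(Q\zeta)$ in total variation. Fix the internal randomness of $\hat\Xi$ and insert it in (A.9). By Markov's inequality, the resulting $\hat U,\hat V$ are $(1/Q,1/Q)$-accurate except with probability $2Q^2\zeta$.

Theorem 3.3 now lets us couple the implemented and exact versions, with the same $\tilde u$, so that their points $Y$ agree except with probability $C/\Lambda$. Item 3 of Proposition 3.2 and Cauchy–Schwarz give
$$\mathbb E|\mathrm{WP}(\tilde u)-\bar u|^2\le\zeta+Cn^2\log^2(nT/\zeta)\,\Lambda^{-1/2}\le\varepsilon/4.$$
Together with Step 1, this proves the remaining two inequalities.

Finally, $T$, $\beta$, and $\log(1/\zeta)$ are polynomial in $\log n$ and $1/\varepsilon$. This gives the stated sample size and running time. ∎

*Proof of Corollary 3.5.* By Theorem 3.4, $\|\tilde u-\mathrm{WP}(\tilde u)\|_2$ is within $2\sqrt{\varepsilon n}$ of $W_2(\mu,\nu)$. For part 1, run the theorem at accuracy $c\varepsilon^2$ and average the squared displacement over polynomially many fresh inputs. Chebyshev's inequality applies because the outputs are polynomially bounded.

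For part 2, let $\varphi^*$ be the convex conjugate of $\varphi$. Smoothness gives
$$\varphi(\tilde u)+\varphi^*(u)-\langle\tilde u,u\rangle\ge\frac{|u-\nabla\varphi(\tilde u)|^2}{2L}.$$
The left side has expectation $\frac12(\mathbb E|\tilde u-u|^2-W_2^2(\mu,\nu))\le\varepsilon n/2$. Combining this with $\mathbb E|\mathrm{WP}(\tilde u)-u|^2\le\varepsilon n$ completes the proof. ∎
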